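\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{example}[Thm]{Example}
\newtheorem{ReK}[Thm]{Remark}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\DQ}{\mathbb{DQ}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rw}{\mathrm{rank}_w}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\ve}{\mathbf{e}}

\begin{document}

\title{A sharp Rado--Horn theorem for weak right linear independence of dual quaternion vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the Rado--Horn theorem, a finite family of vectors splits into $k$ linearly independent parts if every subfamily of size $s$ has rank at least $s/k$. We ask how many parts are needed when independence and rank are replaced by the weak right linear independence and the weak rank of dual quaternion vectors. For vectors with $m$ components and every integer $k\geq2$, we show that the worst case is $(1+o(1))\,k\ln m/\ln\ln m$ as $m\to\infty$, uniformly in $k$. More generally, if the infinitesimal unit satisfies $\epsilon^p=0$ for a fixed $p\geq2$, then the worst case is $(1+o(1))\,k\ln m/\ln_p m$, where $\ln_p$ is the $p$ times iterated logarithm. Finally, we show that it is NP-complete to decide whether dual vectors with integer coefficients split into two weakly independent parts, even if they satisfy the rank condition with $k=2$.
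\end{abstract}

\section{Introduction}

The algebra of dual quaternions, which goes back to Clifford \cite{Cl}, is a standard tool for describing rigid motions. Its matrix theory is much younger. Qi, Ling and Yan \cite{QLY} defined an order for dual numbers and norms for dual quaternion vectors, and Qi and Luo \cite{QL} obtained the singular value decomposition of dual quaternion matrices. Since the algebra has zero divisors, linear independence can be defined in more than one way. Ling, Qi and Yan \cite{LQY} proposed three definitions, and showed that two of them amount to the independence of the standard parts. The third one, weak right linear independence, only requires that the coefficients of every linear relation be infinitesimal. It is the only one of the three which depends on the infinitesimal parts of the vectors. The corresponding weak rank of a matrix counts all of its nonzero singular values, including the infinitesimal ones.

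Over commutative local rings, the same notion is known in coding theory as modular independence \cite{Pa,DL}. The work closest to ours is that of Imamura and Shiromoto \cite{IS}. They pointed out that modular independence need not define a matroid, gave a criterion over chain rings for it to do so, and studied the matroids which arise. It is then natural to ask what remains of the theorems on linear independence whose proofs use the exchange property. A central one is due to Horn \cite{Ho} and Rado \cite{Ra}, and was extended to matroids by Edmonds \cite{Ed}; see also \cite{CP}. It says that a finite family of vectors is a union of $k$ independent families if and only if every subfamily of size $s$ has rank at least $s/k$. For other notions of independence, questions of this form are called Pisier type problems \cite{ENR}. To our knowledge, the question has not been considered for weak or modular independence, where the usual greedy argument gives about $k\ln m$ parts for vectors with $m$ components.

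This paper answers the question asymptotically. Suppose that any $s$ columns of a dual quaternion matrix with $m$ rows have weak rank at least $s/k$, where $k\geq2$ is an integer. We prove that the columns can be divided into
$$
(1+o(1))\,\frac{k\ln m}{\ln\ln m}
$$
weakly independent sets as $m\to\infty$, and that this is best possible, including the leading constant. Thus no bound in terms of $k$ alone exists, but the greedy bound is not of the right order either. The proofs also apply when $\epsilon^2=0$ is replaced by $\epsilon^p=0$. For each fixed $p\geq2$ the answer is $(1+o(1))\,k\ln m/\ln_p m$, so each further power of $\epsilon$ adds one logarithm to the denominator. For $p=1$ the expression $k\ln m/\ln_p m$ equals $k$, which is the Rado--Horn theorem. For $p\geq\ln\ln m$ and large $m$, the answer has order $k\ln m$.

Section \ref{S2} fixes the notation and recalls the matroid union theorem. In Section \ref{S3}, we express the weak rank as a difference of two dimensions and formulate the problem. We prove the upper bound in Section \ref{S4}. In Section \ref{S5}, we construct the extremal matrices and obtain the main result, Theorem \ref{Main}. Section \ref{S6} shows that the existence of a partition into two parts is NP-complete to decide. Some final remarks are made in Section \ref{S7}.

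\section{Preliminaries}\label{S2}

\subsection{Dual quaternions of order $p$}

As in \cite{LQY}, $\Q$ denotes the skew field of quaternions. For an integer $p\geq1$, let
$$
\DQ_p=\Q[\epsilon]/(\epsilon^p),
$$
where $\epsilon$ commutes with all quaternions. Thus $\DQ_1=\Q$, and $\DQ_2=\DQ$ is the algebra of dual quaternions. The standard part of $q=q_0+q_1\epsilon+\cdots+q_{p-1}\epsilon^{p-1}$ is $q_{\rm st}=q_0$. An element, or a vector, is appreciable if its standard part is nonzero, and infinitesimal otherwise. Appreciable elements of $\DQ_p$ are invertible. Scalars act on vectors from the right, and $\dim$ always means the dimension of a right vector space over $\Q$.

We write $\ln_1m=\ln m$ and $\ln_{s+1}m=\ln(\ln_sm)$.

\subsection{Weak right linear independence}

Let $A\in\DQ_p^{m\times n}$ have columns $\vu_j$, $j\in E=\{1,\ldots,n\}$. Columns are identified with their indices, so repeated columns are allowed. For $S\subseteq E$, let $A_S$ be the submatrix with columns in $S$.

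\begin{Def}[\cite{LQY} for $p=2$]
A set $S\subseteq E$ is weakly right linearly independent, or weakly independent for short, if
$$
\sum_{j\in S}\vu_j\alpha_j={\bf0},\quad \alpha_j\in\DQ_p\quad\Longrightarrow\quad\text{all $\alpha_j$ are infinitesimal}.
$$
The weak rank $\rw(A_S)$ is the largest size of a weakly independent subset of $S$.
\end{Def}

Subsets of weakly independent sets are weakly independent, and so is every set consisting of one nonzero column. For $p=1$ we recover the usual right linear independence and rank.

\subsection{Unions of independent sets}

Right linear independence over a skew field defines a matroid. Hence the matroid union theorem of Edmonds and Nash-Williams, see \cite{Ed} and \cite[Chapter 42]{Sc}, gives the following.

\begin{Thm}\label{Union}
Let $(\vv_j)_{j\in F}$ be a finite family in a right vector space over $\Q$, let $r(S)$ be the dimension of the span of $(\vv_j)_{j\in S}$, and let $k\geq1$ be an integer. Then $F$ has $k$ disjoint subsets, each indexing an independent family, whose union omits exactly
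$$
\max_{S\subseteq F}\big(|S|-k\,r(S)\big)
$$
elements of $F$. In particular, if $|S|\leq k\,r(S)$ for all $S\subseteq F$, then $F$ is a union of $k$ such subsets.
\end{Thm}

\section{Weak rank and the Rado--Horn condition}\label{S3}

For $S\subseteq E$, let $\spn S=\{A_S\vx\mid\vx\in\DQ_p^{|S|}\}$, and put
$$
\ell(S)=\dim\spn S,\qquad\ell'(S)=\dim\big(\spn S\epsilon\big).
$$
Parts (a) and (b) of the next proposition are familiar for commutative chain rings, see \cite{IS}. We include the short proof.

\begin{Prop}\label{Rank}
Let $A\in\DQ_p^{m\times n}$ and $S,T,F\subseteq E$.

(a) If $S\subseteq F$ and the images of $\vu_j$, $j\in S$, in $\spn F/\spn F\epsilon$ are independent over $\Q$, then $S$ is weakly independent. If $S=F$, the converse also holds.

(b) $\rw(A_S)=\ell(S)-\ell'(S)\leq m$.

(c) If $T\subseteq F$, then $\ell'(S\cup F)-\ell'(F)\leq\ell'(S\cup T)-\ell'(T)$.
\end{Prop}

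\begin{proof}
(a) If $\sum_{j\in S}\vu_j\alpha_j={\bf0}$, then $\sum_{j\in S}\vu_j(\alpha_j)_{\rm st}\in\spn F\epsilon$, so all $(\alpha_j)_{\rm st}$ vanish. Conversely, let $S$ be weakly independent, and let $\sum_{j\in S}\vu_j\gamma_j=\sum_{j\in S}\vu_j\beta_j\epsilon$ with $\gamma_j\in\Q$ and $\beta_j\in\DQ_p$. Then all $\gamma_j-\beta_j\epsilon$ are infinitesimal, so all $\gamma_j$ vanish.

(b) The number $\ell(S)-\ell'(S)$ is the dimension of $\spn S/\spn S\epsilon$. The images of the columns in $S$ span this space. Choosing a basis among them and using (a), we get $\rw(A_S)\geq\ell(S)-\ell'(S)$. On the other hand, $K=\{\vx\in\DQ_p^m\mid\vx\epsilon={\bf0}\}$ has dimension $m$, and $\ell(S)-\ell'(S)=\dim(\spn S\cap K)\leq m$. If $I\subseteq S$ is weakly independent, then (a) gives $|I|=\dim(\spn I\cap K)\leq\dim(\spn S\cap K)$.

(c) The two sides are the dimensions of the images of $\spn S\epsilon$ modulo $\spn F\epsilon$ and modulo the smaller space $\spn T\epsilon$, respectively.
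\end{proof}

\begin{ReK}\label{Dual}
For $p=2$ and $A=A_{\rm st}+A_{\rm I}\epsilon$, part (b) reads
$$
\rw(A)={\rm rank}\begin{bmatrix}A_{\rm st}&O\\A_{\rm I}&A_{\rm st}\end{bmatrix}-{\rm rank}(A_{\rm st}).
$$
By (b), the weak rank is unchanged when $A$ is multiplied by invertible matrices on either side. The singular value decomposition of \cite{QL} therefore shows that $\rw(A)$ is the number of nonzero singular values of $A$.
\end{ReK}

\begin{Prop}\label{Trunc}
Let $p\geq2$, and let $A'\in\DQ_{p-1}^{m\times n}$ be the reduction of $A\in\DQ_p^{m\times n}$ modulo $\epsilon^{p-1}$. Every set which is weakly independent for $A'$ is weakly independent for $A$. Moreover,
$$
\ell'(S)\leq(p-1)\,\rw(A'_S)\qquad\text{for all }S\subseteq E.
$$
\end{Prop}

\begin{proof}
A relation among columns of $A$ reduces to a relation among columns of $A'$, and the standard parts of its coefficients do not change. This proves the first claim. On $\DQ_p^m$, multiplication by $\epsilon$ and reduction modulo $\epsilon^{p-1}$ have the same kernel. Hence $\ell'(S)=\dim N$, where $N$ is the right span of the columns of $A'_S$. Each of the $p-1$ spaces $N\epsilon^s/N\epsilon^{s+1}$, $0\leq s\leq p-2$, is a linear image of $N/N\epsilon$, whose dimension is $\rw(A'_S)$.
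\end{proof}

We can now formulate the problem.

\begin{Def}
Let $k\geq1$ be an integer. A matrix $A\in\DQ_p^{m\times n}$ is $k$-admissible if
$$
|S|\leq k\,\rw(A_S)\qquad\text{for all }S\subseteq E.
$$
If $A$ has no zero column, $c(A)$ denotes the least number of weakly independent sets into which $E$ can be partitioned. We denote by $c_p(k,m)$ the maximum of $c(A)$ over all $k$-admissible matrices over $\DQ_p$ with $m$ rows.
\end{Def}

A $k$-admissible matrix has no zero column and has at most $km$ columns, so $c_p(k,m)$ is finite. Clearly $c(A)\leq k$ implies that $A$ is $k$-admissible, and $c_p(1,m)=1$. Theorem \ref{Union} gives $c_1(k,m)=k$. It also gives the exact Rado--Horn theorem for the other two notions of independence in \cite{LQY}, since these depend only on standard parts. For weak independence the exact statement fails already in $\DQ^2$.

\begin{example}
Let $\vu_1=(1,\epsilon)^\top$, $\vu_2=(1,2\epsilon)^\top$, $\vu_3=(1,3\epsilon)^\top$ and $\vu_4=(\epsilon,0)^\top$ in $\DQ^2$. Any two of the first three vectors are weakly independent, so $A=[\vu_1,\vu_2,\vu_3,\vu_4]$ is $2$-admissible. As $\vu_4=\vu_j\epsilon$ for $j=1,2,3$, the vector $\vu_4$ must form a part by itself. The other three vectors need two parts, since $\rw(A)\leq2$. Hence $c(A)=3$.
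\end{example}

The first inequality below is the standard greedy covering bound, as in \cite{Lo}.

\begin{Prop}\label{Greedy}
We have $c_p(k,m)\leq\lceil k\ln m\rceil+k$ and $c_p(k,m)\leq c_{p+1}(k,m)$.
\end{Prop}

\begin{proof}
Repeatedly remove a largest weakly independent subset of the remaining columns. Each step removes at least a fraction $1/k$ of them. After $\lceil k\ln m\rceil$ steps at most $km\,e^{-\ln m}=k$ columns remain, and we take them as singletons. For the second inequality, note that a matrix $A$ over $\DQ_p$ and the matrix $A\epsilon$ over $\DQ_{p+1}$ have the same weakly independent sets.
\end{proof}

\section{An upper bound for the number of weakly independent parts}\label{S4}

The greedy method shrinks the set of remaining columns by a constant factor with every $k$ new parts. We shall shrink it by a large factor $R$ instead, at the price of setting some columns aside. The point is that the columns set aside in all the rounds can be treated together, over $\DQ_{p-1}$. The set $F$ in the following proof is chosen as in the theory of principal partitions of submodular functions \cite{Fu}.

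\begin{Lem}\label{Step}
Let $A\in\DQ_p^{m\times n}$ be $k$-admissible, let $R\geq2$ be an integer, and let $G\subseteq E$. Then $G$ is a disjoint union of $k$ weakly independent sets and two further sets $H$ and $G^+$, all possibly empty, such that
\begin{equation}\label{Shrink}
|G^+|\leq k\left\lfloor\frac{|G|}{kR}\right\rfloor
\end{equation}
and
\begin{equation}\label{Aside}
|S|\leq kR\big(\ell'(S\cup T)-\ell'(T)\big)\qquad\text{for all }S\subseteq H,\ T\subseteq G^+.
\end{equation}
\end{Lem}

\begin{proof}
Choose $F\subseteq G$ minimizing $kR\,\ell'(F)-|F|$, and let $H=G\setminus F$. Comparing $F$ with the empty set gives
\begin{equation}\label{Dense}
kR\,\ell'(F)\leq|F|\leq|G|.
\end{equation}
Comparing $F$ with $S\cup F$, where $S\subseteq H$, gives $|S|\leq kR(\ell'(S\cup F)-\ell'(F))$. By Proposition \ref{Rank}(c), the inequality in (\ref{Aside}) holds for all $T\subseteq F$.

For $S\subseteq F$, let $r(S)$ be the dimension of the span of the images of $\vu_j$, $j\in S$, in $\spn F/\spn F\epsilon$. Then
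$$
r(S)=\dim\big(\spn S+\spn F\epsilon\big)-\ell'(F)\geq\ell(S)-\ell'(F)\geq\rw(A_S)-\ell'(F)\geq\frac{|S|}{k}-\ell'(F).
$$
Thus $|S|-k\,r(S)\leq k\,\ell'(F)$ for all $S\subseteq F$. By Theorem \ref{Union} and Proposition \ref{Rank}(a), $F$ is a disjoint union of $k$ weakly independent sets and a set $G^+$ with $|G^+|\leq k\,\ell'(F)$. Since $\ell'(F)$ is an integer, (\ref{Shrink}) follows from (\ref{Dense}).
\end{proof}

\begin{Thm}\label{Rec}
For all integers $p\geq2$, $R\geq2$ and $k,m\geq1$,
\begin{equation}\label{RecEq}
c_p(k,m)\leq k\big(\lfloor\log_Rm\rfloor+1\big)+c_{p-1}\big((p-1)kR,\,m\big).
\end{equation}
In particular, $c_2(k,m)\leq k(\lfloor\log_Rm\rfloor+1+R)$.
\end{Thm}

\begin{proof}
Let $A$ be $k$-admissible, and put $N=\lfloor\log_Rm\rfloor+1$ and $G_0=E$. For $i=1,\ldots,N$, apply Lemma \ref{Step} to $G_{i-1}$. This produces $k$ weakly independent sets, a set $H_i$, and a set $G_i=G_{i-1}^+$. Since $|G_0|\leq km$, (\ref{Shrink}) gives $|G_i|\leq k\lfloor m/R^i\rfloor$. Hence $G_N=\emptyset$, and our $kN$ weakly independent sets cover all columns outside $H=H_1\cup\cdots\cup H_N$.

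Let $S\subseteq H$. Then $S\cap G_{i-1}=(S\cap H_i)\cup(S\cap G_i)$, so (\ref{Aside}) gives
$$
|S\cap H_i|\leq kR\big(\ell'(S\cap G_{i-1})-\ell'(S\cap G_i)\big).
$$
Summing over $i$ and using Proposition \ref{Trunc}, we obtain
$$
|S|\leq kR\,\ell'(S)\leq(p-1)kR\;\rw(A'_S).
$$
Thus $A'_H$ is $(p-1)kR$-admissible over $\DQ_{p-1}$. So $H$ splits into at most $c_{p-1}((p-1)kR,m)$ sets which are weakly independent for $A'$, and hence for $A$. This proves (\ref{RecEq}). The last statement follows from $c_1(kR,m)=kR$.
\end{proof}

\begin{Thm}\label{Upper}
Fix $p\geq2$. As $m\to\infty$, uniformly in $k\geq1$,
$$
c_p(k,m)\leq\left(1+O\Big(\frac{\ln_{p+1}m}{\ln_pm}\Big)\right)\frac{k\ln m}{\ln_pm}.
$$
\end{Thm}

\begin{proof}
We use induction on $p$. We may assume that $c_{p-1}(k',m)=O(k'\ln m/\ln_{p-1}m)$ uniformly in $k'$, since for $p=2$ this follows from $c_1(k',m)=k'$. Take
$$
R=\left\lceil\frac{\ln_{p-1}m}{(\ln_pm)^2}\right\rceil .
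$$
For large $m$ we have $R\geq2$ and $\ln R\geq\ln_pm-2\ln_{p+1}m>0$. The first term on the right of (\ref{RecEq}) is at most $k+k\ln m/(\ln_pm-2\ln_{p+1}m)$, and the second is $O(k\ln m/(\ln_pm)^2)$. The result follows.
\end{proof}

\section{Extremal matrices and the sharp Rado--Horn theorem}\label{S5}

We first translate the weak rank of certain generic matrices into the language of matchings. Suppose that a weight $\omega(a,u)\in\{0,1,\ldots,p\}$ is given for every row $a\in\{1,\ldots,m\}$ and every column $u\in E$. A \emph{matching in} $S\subseteq E$ is a set of pairs $(a,u)$ with $u\in S$, no two of which share a row or a column. Its weight is the sum of the weights of its pairs. Let $\nu(S)$ be the largest weight of a matching in $S$. We call a matching in $S$ \emph{optimal} if it has weight $\nu(S)$ and, subject to this, as few pairs as possible. Every pair in an optimal matching has positive weight.

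The next lemma rests on the well-known relation between minors of generic polynomial matrices and weighted matchings, see \cite{Mu}.

\begin{Lem}\label{Match}
There are positive integers $\xi_{au}$ such that $A=(\xi_{au}\epsilon^{\,p-\omega(a,u)})\in\DQ_p^{m\times n}$ has the following property. For every $S\subseteq E$, the number of pairs in an optimal matching in $S$ is $\rw(A_S)$.
\end{Lem}

\begin{proof}
Consider $\tilde A=(\xi_{au}x^{p-\omega(a,u)})$, where $x$ is an indeterminate. Fix $q$ rows and $q$ columns, and let $W$ be the largest weight of a matching of these rows with these columns. The corresponding minor of $\tilde A$ is divisible by $x^{pq-W}$. Its coefficient of $x^{pq-W}$ is a nonzero polynomial in the $\xi_{au}$, because different matchings give different monomials. Choose positive integers $\xi_{au}$ at which none of these finitely many polynomials vanishes.

Let $S\neq\emptyset$. The Smith normal form of $\tilde A_S$ over $\R[[x]]$ has diagonal entries $x^{\alpha_1},x^{\alpha_2},\ldots$ with $\alpha_1\leq\alpha_2\leq\cdots$. Here $\alpha_1+\cdots+\alpha_q$ is the least order in $x$ of a $q\times q$ minor of $\tilde A_S$. Hence the largest weight of a matching in $S$ with exactly $q$ pairs is $\sum_{i\leq q}(p-\alpha_i)$. As a function of $q$, this sum first reaches its maximum at $t=|\{i\mid\alpha_i<p\}|$. Thus an optimal matching has $t$ pairs.

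Now substitute $x=\epsilon$. The transformation matrices of the Smith normal form remain invertible, so $\spn S$ is isomorphic to $\bigoplus_i\epsilon^{\alpha_i}\DQ_p$. By Proposition \ref{Rank}(b), $\rw(A_S)=t$.
\end{proof}

We now choose the weights. Let $p\geq2$, $k\geq2$, $R\geq4$, $L\geq1$ and
$$
h_0\geq h_1\geq\cdots\geq h_{p-2}=1
$$
be integers. Put $d_i=R^{L+h_0-i}$ for $1\leq i\leq L+h_0$, and let $m\geq2d_1$. The columns are divided into \emph{levels} $i=1,\ldots,L$, and level $i$ has
$$
n_i=k(d_i-3d_{i+1})
$$
columns. To level $i$ we attach the \emph{thresholds}
$$
D_i^{(s)}=2d_{i+h_s}\quad(0\leq s\leq p-2),\qquad D_i^{(p-1)}=d_i .
$$
They are nondecreasing in $s$ and decreasing in $i$. All columns of level $i$ receive the same weights, namely
$$
\omega_i(a)=\big|\{s\mid0\leq s\leq p-1,\ a\leq D_i^{(s)}\}\big|.
$$
With the convention $D_i^{(-1)}=0$, we have
\begin{equation}\label{Weights}
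\omega_i(a)=p-s\iff D_i^{(s-1)}<a\leq D_i^{(s)}\qquad(0\leq s\leq p-1),
\end{equation}
and $\omega_i(a)\geq1$ if and only if $a\leq d_i$. Also $\omega_j(a)\geq\omega_i(a)$ for $j<i$.

In the next two lemmas, $A$ is the matrix given by Lemma \ref{Match} for these weights. Its columns are appreciable, since $\omega_i(1)=p$. For example, if $p=2$, then a column of level $i$ has its standard part in the rows $a\leq2d_{i+1}$ and its infinitesimal part in the rows $2d_{i+1}<a\leq d_i$.

\begin{Lem}\label{Adm}
The matrix $A$ is $k$-admissible.
\end{Lem}

\begin{proof}
Let $S\subseteq E$, and take an optimal matching in $S$. It has $t=\rw(A_S)$ pairs. If every column of $S$ is matched, then $|S|=t$. Otherwise, let $i$ be the smallest level containing an unmatched column $v\in S$. Let $y$ be the number of columns of $S$ in the levels below $i$. These columns are all matched, so $y\leq t$. Since
$$
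\sum_{j=i}^Ln_j\leq k(d_i-3d_{i+1})+k\sum_{j=i+1}^L(d_j-d_{j+1})\leq k(d_i-2d_{i+1}),
$$
we have
\begin{equation}\label{Size}
|S|\leq y+k(d_i-2d_{i+1}).
\end{equation}
Every row $a\leq d_i$ is matched, for otherwise adding $(a,v)$ would increase the weight. There are two cases.

Suppose first that every row $a\leq2d_i$ is matched. Then $t\geq2d_i$, and (\ref{Size}) gives $|S|\leq t+kt/2\leq kt$, because $k\geq2$.

Suppose next that some row $b$ with $d_i<b\leq2d_i$ is unmatched. We claim that no row $a$ with $2d_{i+1}<a\leq d_i$ is matched to a column $u$ of a level $j<i$. Indeed, every threshold of level $j$ is either at least $2d_i$ or at most $2d_{i+1}$, so $\omega_j(a)=\omega_j(b)$. Replacing $(a,u)$ by the two pairs $(b,u)$ and $(a,v)$ would then increase the weight by $\omega_i(a)\geq1$. This proves the claim. Consequently $t\geq y+d_i-2d_{i+1}$, and (\ref{Size}) again gives $|S|\leq kt$.
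\end{proof}

A weakly independent set contains at most $d_i$ columns of level $i$. The next lemma shows that, for suitable parameters, it can come close to this bound in only one level. The differences $g_i$ in the proof are the marginal values familiar from the assignment problem \cite{Le}. Put
$$
\Delta_0=L,\qquad\Delta_s=h_{s-1}-h_s\quad(1\leq s\leq p-2),
$$
and
\begin{equation}\label{Eta}
\eta=2\sum_{s=0}^{p-2}\big(1+p\max\{\Delta_s-1,0\}\big)R^{-h_s}.
\end{equation}

\begin{Lem}\label{OneLevel}
If a weakly independent set $S$ has $x_i$ columns of level $i$, then
$$
\sum_{i=1}^L\frac{x_i}{d_i}\leq1+\eta.
$$
Consequently,
\begin{equation}\label{LowerEq}
c(A)\geq\frac{kL\,(1-3/R)}{1+\eta}.
\end{equation}
\end{Lem}

\begin{proof}
We consider only the levels with $x_i>0$. For such a level, let
$$
g_i=\nu(S)-\nu(S\setminus\{u\}),
$$
where $u\in S$ has level $i$. This does not depend on the choice of $u$. By Lemma \ref{Match}, every matching in $S$ of weight $\nu(S)$ has $|S|$ pairs, so $g_i\geq1$.

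Let $(a,u)$ belong to an optimal matching in $S$, with $u$ of level $i$. Deleting this pair shows that $g_i\leq\omega_i(a)$. Hence $g_i\leq p$, and $a\leq D_i^{(p-g_i)}$ by (\ref{Weights}). The $x_i$ columns of level $i$ are matched to distinct rows, so
\begin{equation}\label{First}
x_i\leq D_i^{(p-g_i)}.
\end{equation}

Next suppose that $j<i$ and $g_j=g_i$. We claim that there is an $s$ with $0\leq s\leq p-2$ such that
\begin{equation}\label{Later}
i-j<\Delta_s\qquad\text{and}\qquad x_i\leq2R^{-h_s}d_i.
\end{equation}
Choose $v\in S$ of level $j$, and take an optimal matching in $S\setminus\{v\}$. This set is weakly independent, so all of its $x_i$ columns of level $i$ are matched. Among their pairs, let $(a,u)$ be the one with the largest row index. Then $x_i\leq a$ and $\omega_i(a)\geq1$. Replacing $(a,u)$ by $(a,v)$ gives a matching in $S\setminus\{u\}$, whence
$$
\nu(S\setminus\{u\})\geq\nu(S\setminus\{v\})+\omega_j(a)-\omega_i(a).
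$$
The two values of $\nu$ are equal, because $g_i=g_j$. Since $\omega_j(a)\geq\omega_i(a)$, it follows that $\omega_j(a)=\omega_i(a)=p-s$ for some $s$ with $0\leq s\leq p-1$. By (\ref{Weights}),
$$
D_j^{(s-1)}<a\leq D_i^{(s)}.
$$
The value $s=p-1$ is impossible, as $D_j^{(p-2)}=2d_{j+1}>d_i$. Thus $x_i\leq a\leq2d_{i+h_s}=2R^{-h_s}d_i$. If $s=0$, then $i-j<L=\Delta_0$. If $s\geq1$, then $d_{j+h_{s-1}}<d_{i+h_s}$, that is, $i-j<h_{s-1}-h_s=\Delta_s$. This proves (\ref{Later}).

Now group the levels according to the value $g\in\{1,\ldots,p\}$ of $g_i$. By (\ref{First}), the smallest level of a group contributes at most $1$ to $\sum_i x_i/d_i$ if $g=1$, and at most $2R^{-h_{p-g}}$ if $g\geq2$. These levels together contribute at most $1+2\sum_{s=0}^{p-2}R^{-h_s}$. For the other levels of a group, apply (\ref{Later}) with $j$ equal to the smallest level of that group. A given $s$ occurs for at most $\max\{\Delta_s-1,0\}$ of them, and each of these contributes at most $2R^{-h_s}$. As there are at most $p$ groups, the total is at most $1+\eta$.

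Finally, sum this bound over the parts of a partition of $E$ into $c(A)$ weakly independent sets. We get $(1+\eta)c(A)\geq\sum_in_i/d_i=kL(1-3/R)$.
\end{proof}

We are ready to prove the main result of the paper.

\begin{Thm}\label{Main}
(a) Fix $p\geq2$. As $m\to\infty$, uniformly over the integers $k\geq2$,
$$
c_p(k,m)=\left(1+O\Big(\frac{\ln_{p+1}m}{\ln_pm}\Big)\right)\frac{k\ln m}{\ln_pm}.
$$
In particular, for dual quaternion vectors,
$$
c_2(k,m)=(1+o(1))\,\frac{k\ln m}{\ln\ln m}.
$$
The lower bound is attained by matrices with appreciable columns whose entries are integer multiples of powers of $\epsilon$.

(b) There is an absolute constant $m_0$ such that, for all integers $m\geq m_0$, $k\geq2$ and $p\geq\ln\ln m$,
$$
\frac15\,k\ln m\leq c_p(k,m)\leq\lceil k\ln m\rceil+k.
$$
\end{Thm}

\begin{proof}
The upper bounds are Theorem \ref{Upper} and Proposition \ref{Greedy}. For the lower bounds, we use Lemmas \ref{Adm} and \ref{OneLevel} with
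$$
L=\lfloor\log_R(m/2)\rfloor-h_0,
$$
which ensures that $2d_1\leq m$ and $L\leq\ln m$. The parameters $R$ and $h_s$ chosen below do not depend on $k$, and they satisfy the requirements of the construction for large $m$.

(a) Take
$$
R=\lceil\ln_{p-1}m\cdot\ln_pm\rceil,\qquad h_s=\lceil\ln_{s+2}m\rceil\quad(0\leq s\leq p-3),\qquad h_{p-2}=1.
$$
Then $\Delta_s\leq\lceil\ln_{s+1}m\rceil$ for $0\leq s\leq p-2$. If $s\leq p-3$ and $m$ is large, then
$$
R^{h_s}\geq(\ln_{s+1}m)^{\ln R}\geq(\ln_{s+1}m)^2,
$$
so the $s$-th term of (\ref{Eta}) is $O(1/\ln_{s+1}m)$. The term with $s=p-2$ is $O(\ln_{p-1}m/R)$. Hence $\eta=O(1/\ln_pm)$, and also $3/R=O(1/\ln_pm)$. Moreover, $\ln R=\ln_pm+\ln_{p+1}m+o(1)$ and $h_0=O(\ln_2m)$. Therefore
$$
L=\left(1+O\Big(\frac{\ln_{p+1}m}{\ln_pm}\Big)\right)\frac{\ln m}{\ln_pm},
$$
and (\ref{LowerEq}) gives the required lower bound.

(b) By Proposition \ref{Greedy}, it suffices to treat $p=\lceil\ln\ln m\rceil$. Take $R=8$ and $h_s=p-1-s$. Then $\Delta_s=1$ for $s\geq1$, and $8^p\geq(\ln m)^2$. Hence
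$$
\eta\leq\frac27+2pL\,8^{1-p}=\frac27+o(1),\qquad L=(1+o(1))\frac{\ln m}{\ln8}.
$$
Since $\frac58\cdot\frac79\cdot\frac1{\ln8}>0.23$, the claim follows from (\ref{LowerEq}).
\end{proof}

\section{Partitions into two weakly independent sets}\label{S6}

For ordinary vectors, a subset violating the rank condition certifies that no partition into $k$ independent sets exists. The next theorem shows that, unless ${\rm NP}={\rm coNP}$, no other certificate checkable in polynomial time can play this role for weak independence. The reduction encodes the splitting of a linear system into two consistent subsystems, a problem studied in \cite{AM}.

\begin{Thm}
Given a $2$-admissible matrix $A=A_{\rm st}+A_{\rm I}\epsilon$ over $\DQ$, with $A_{\rm st}$ and $A_{\rm I}$ integer matrices, it is NP-complete to decide whether $c(A)\leq2$.
\end{Thm}

\begin{proof}
By Remark \ref{Dual}, a proposed partition can be checked in polynomial time. For hardness, we reduce from the NP-complete problem {\sc Partition} \cite{Ka}: given positive integers $a_1,\ldots,a_q$, decide whether $\sum_ia_iz_i=0$ for some $z\in\{1,-1\}^q$.

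Let $N=2q+1$, and let $\ve_0,\ldots,\ve_q,{\bf f}_1,\ldots,{\bf f}_N$ be the standard basis of $\R^{q+1+N}$. Let $\vv_1,\ldots,\vv_N$ be the vectors
$$
\ve_i+\ve_0,\quad\ve_i-\ve_0\quad(1\leq i\leq q),\qquad\sum_{i=1}^qa_i\ve_i.
$$
The columns of $A$ are $\vu_j=\vv_j+{\bf f}_j\epsilon$ for $1\leq j\leq N$, together with two copies of $\ve_0\epsilon$.

Let $T\subseteq\{1,\ldots,N\}$, and consider a relation $\sum_{j\in T}\vu_j\alpha_j+\ve_0\epsilon\beta={\bf0}$. Its ${\bf f}_j$-coordinate shows that $\alpha_j=\gamma_j\epsilon$ with $\gamma_j\in\Q$. The relation then becomes $\sum_{j\in T}\vv_j\gamma_j+\ve_0\beta_{\rm st}={\bf0}$. So $T$ is always weakly independent, and it remains so after adding one copy of $\ve_0\epsilon$ if and only if $\ve_0$ is not in the span of $(\vv_j)_{j\in T}$. As these vectors are real, this means that some real linear functional $\varphi$ with $\varphi(\ve_0)=1$ vanishes on all $\vv_j$, $j\in T$.

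We check that $A$ is $2$-admissible. Let $S$ contain exactly $x$ of the columns $\vu_j$. If $x\geq2$, then $\rw(A_S)\geq x\geq|S|/2$. If $|S|\leq2$, the condition holds because no column is zero. In the remaining case $x=1$ and $|S|=3$, and $\rw(A_S)\geq2$ because no $\vv_j$ is a multiple of $\ve_0$.

The two copies of $\ve_0\epsilon$ must lie in different parts. Hence $c(A)\leq2$ if and only if there are functionals $\varphi,\psi$ with $\varphi(\ve_0)=\psi(\ve_0)=1$ such that each $\vv_j$ is annihilated by at least one of them. Neither functional can annihilate both $\ve_i+\ve_0$ and $\ve_i-\ve_0$. Thus the conditions for these $2q$ vectors say precisely that $\varphi(\ve_i)=-\psi(\ve_i)=z_i$ for some $z\in\{1,-1\}^q$. The condition for the last vector is then $\sum_ia_iz_i=0$.
\end{proof}

\section{Conclusion}\label{S7}

We have determined asymptotically how the Rado--Horn theorem changes for weak right linear independence. For integers $k\geq2$, the number of parts needed in the worst case exceeds $k$ by a factor asymptotic to $\ln m/\ln\ln m$ over the dual quaternions, and to $\ln m/\ln_pm$ when $\epsilon^p=0$ with $p\geq2$ fixed. We have also shown that deciding whether two parts suffice is NP-complete. Several questions remain open. They include the exact values of $c_2(k,m)$ for small $m$, the leading constant in Theorem \ref{Main}(b), and whether it is NP-hard to approximate $c(A)$ for dual vectors within a factor of order $\ln m/\ln\ln m$.

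\begin{thebibliography}{99}

\bibitem{AM} E. Amaldi and M. Mattavelli, The MIN PFS problem and piecewise linear model estimation, Discrete Appl. Math. 118 (2002), 115--143.

\bibitem{CP} P. G. Casazza and J. Peterson, An elementary, illustrative proof of the Rado--Horn theorem, arXiv:1112.0161.

\bibitem{Cl} W. K. Clifford, Preliminary sketch of biquaternions, Proc. London Math. Soc. 4 (1873), 381--395.

\bibitem{DL} S. T. Dougherty and H. Liu, Independence of vectors in codes over rings, Des. Codes Cryptogr. 51 (2009), 55--68.

\bibitem{Ed} J. Edmonds, Minimum partition of a matroid into independent subsets, J. Res. Nat. Bur. Standards 69B (1965), 67--72.

\bibitem{ENR} P. Erd\H{o}s, J. Ne\v{s}et\v{r}il and V. R\"odl, On Pisier type problems and results (combinatorial applications to number theory), in: Mathematics of Ramsey Theory, Springer, 1990.

\bibitem{Fu} S. Fujishige, Submodular Functions and Optimization, 2nd ed., Elsevier, 2005.

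\bibitem{Ho} A. Horn, A characterization of unions of linearly independent sets, J. London Math. Soc. 30 (1955), 494--496.

\bibitem{IS} K. Imamura and K. Shiromoto, On representing matroids via modular independence, arXiv:2603.08016.

\bibitem{Ka} R. M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum, 1972, 85--103.

\bibitem{Le} H. B. Leonard, Elicitation of honest preferences for the assignment of individuals to positions, J. Political Economy 91 (1983), 461--479.

\bibitem{LQY} C. Ling, L. Qi and H. Yan, Minimax principle for eigenvalues of dual quaternion Hermitian matrices and generalized inverses of dual quaternion matrices, Numer. Funct. Anal. Optim. 44 (2023).

\bibitem{Lo} L. Lov\'asz, On the ratio of optimal integral and fractional covers, Discrete Math. 13 (1975), 383--390.

\bibitem{Mu} K. Murota, Matrices and Matroids for Systems Analysis, Springer, 2000.

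\bibitem{Pa} Y. H. Park, Modular independence and generator matrices for codes over $\mathbb{Z}_m$, Des. Codes Cryptogr. 50 (2009), 147--162.

\bibitem{QLY} L. Qi, C. Ling and H. Yan, Dual quaternions and dual quaternion vectors, Commun. Appl. Math. Comput. 4 (2022), 1494--1508.

\bibitem{QL} L. Qi and Z. Luo, Eigenvalues and singular values of dual quaternion matrices, Pacific J. Optim. 19 (2023), 257--272.

\bibitem{Ra} R. Rado, A combinatorial theorem on vector spaces, J. London Math. Soc. 37 (1962), 351--353.

\bibitem{Sc} A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.

\end{thebibliography}

\end{document}
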